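# Short Proofs of Length Bounds for Index Coding With Coded Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In index coding with coded side information, a sender broadcasts to users who each hold some linear combinations of the data and request one more. Byrne and Calderini showed that the optimal length of an $\mathbb F_q$-linear code is a generalized min-rank. They bounded this number using Zippel's theorem on polynomials and an enumeration of subspaces. We give short, self-contained proofs of these results, in their original generality. The main observation is that an optimal linear code maps the confusable vectors onto a set meeting every one-dimensional subspace of its output space, since otherwise a projection would shorten the code. This gives their large-field bound in one line. It also gives an existence criterion without Gaussian coefficients that applies whenever theirs does, for every length below the dimension of the sender's space. Their probability estimates follow from a union bound over lines and from row echelon form. We also recover their error-correction criterion and their random-coding, $\alpha$-, $\kappa$- and Singleton bounds for the Hamming metric.

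**Index Terms.** Index coding, coded side information, min-rank, error correction.

## I. Introduction

Index coding goes back to Birk and Kol [2]. A sender broadcasts to several users, each of which holds part of the data and wants a further part, and the aim is to meet all requests with few transmissions. Bar-Yossef *et al.* [3] identified the optimal length of a binary scalar linear code with the min-rank of a graph. Dau, Skachek and Chee [4] extended the problem to noisy channels. Shum, Dai and Sung [5] allowed the side information to consist of linear combinations of packets. This is *index coding with coded side information* (ICCSI), for which Lee, Dimakis and Heath [6] gave a min-rank formula over $\mathbb F_2$.

Byrne and Calderini [1] treat the two extensions together. They show that the optimal length of an $\mathbb F_q$-linear code is a generalized min-rank $\kappa$ [1, Lemma III.9]. They then prove two upper bounds on $\kappa$, which they single out as main results.

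The first says that if $q$ exceeds the number $m'$ of distinct side-information spaces, then $\kappa$ is at most the largest codimension of such a space [1, Cor. III.13]. It is deduced from a probability estimate for random matrices [1, Thm. III.12], proved by applying Zippel's theorem to a product of minors. The second holds for every $q$. It gives a probability estimate for random subspaces, and hence an existence criterion, as a sum of products of Gaussian coefficients [1, Thm. III.18].

The simplest earlier route we know to the first bound is the greedy method of [7], [8]. There one shows that at most $q$ proper subspaces cannot cover a vector space, and then builds the code one transmission at a time, raising the rank of every unfinished user at each step. This adapts to the ICCSI problem when $q\ge m'$. For more users the required transmission need not exist.

### A. Our Contribution

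We prove the four results of [1] named above for every instance, block length and field allowed there. No result of [1], and nothing beyond elementary linear algebra and probability, is used in the proofs.

Our argument starts from an optimal code instead of constructing one. Let $P$ be the number of lines through the origin on which a linear code must not vanish. A single projection shows that
$$1+q+\cdots+q^{\kappa-1}\le P$$
(Theorem III.3). This needs no polynomials, no induction over transmissions and no hypothesis on $q$. The first bound of [1] is then immediate. The same theorem gives a criterion involving only powers of $q$, which contains the existence criterion of the second bound at all lengths below the dimension of the sender's space (Corollary III.4 and Proposition III.7).

For the probability statements, we replace Zippel's theorem by a union bound over the $P$ lines and the fact that a convex function lies below its chord (Theorem III.5). We read the Gaussian sum directly from an echelon form (Theorem III.6). Here we keep the union bound of [1] and shorten only the count. Some count is needed, because the estimate is an equality for one user.

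The tools are classical. Finding a largest subspace that avoids a given set is the critical problem of Crapo and Rota [9]; see [10] for its use in linear compression. The displayed inequality is the numerical part of the Bose–Burton theorem [11], and projection is a standard way to prove it. Counting confusable vectors up to scalars appears in [4, Thm. 6.1], and estimates of the form $(1-m'/q)^\eta$ come from random network coding [12]. Our contribution is to derive and sharpen the bounds of [1] by these means. Lemmas III.1 and III.2, Theorem IV.1 and Proposition IV.2 are the standard arguments of [1], [3], [4] in condensed form, and we claim no new idea for them.

We do not treat the decoding algorithms or the rank-metric length bounds of [1]. One of the latter fails as stated (Remark IV.5).

## II. Preliminaries

We write $\langle L\rangle$ for the row space of a matrix $L$. For a space $W$ of row vectors, $W^\perp$ is the space of column vectors annihilated by $W$. A *line* is a one-dimensional subspace. A space of dimension $a$ over $\mathbb F_q$ contains
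$$\theta_a:=\frac{q^a-1}{q-1}$$
lines, and $\theta_{a+1}=q\theta_a+1$.

The Gaussian coefficient $\left[{a\atop b}\right]_q$ is the number of $b$-dimensional subspaces of $\mathbb F_q^a$, and is zero unless $0\le b\le a$. Equivalently, it counts the $b\times a$ reduced row echelon matrices of rank $b$. The pivot columns of such a matrix are exactly the leading positions of the non-zero vectors in its row space.

## III. Index Coding With Coded Side Information

An instance $\mathcal I$ is as follows. The data is a matrix $X\in\mathbb F_q^{n\times t}$. The sender holds $V^{(S)}X$, where $V^{(S)}\in\mathbb F_q^{s\times n}$ has rank $s$ (written $d_S$ in [1]) and row space $\mathcal X^{(S)}$. For $1\le i\le m$, user $i$ holds $V^{(i)}X$, where $V^{(i)}$ has rank $d_i$ and row space $\mathcal X^{(i)}$. This user requests $R_iX$, where $R_i\in\mathcal X^{(S)}\setminus\mathcal X^{(i)}$.

A matrix $L\in\mathbb F_q^{N\times s}$ *serves* user $i$ if $R_iX$ is a function of $LV^{(S)}X$ and $V^{(i)}X$. It is a linear *code of length $N$* if it serves every user.

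Let $m'$ be the number of distinct spaces $\mathcal X^{(i)}$, and put
$$w_i:=\dim(\mathcal X^{(i)}\cap\mathcal X^{(S)}),\qquad k_i:=s-w_i,\qquad k:=\max_i k_i .$$
Since $k_i=\dim(\mathcal X^{(i)}+\mathcal X^{(S)})-d_i$, we have $1\le k_i\le n-d_i$.

### A. Conditions for a Matrix to Be a Code

Identify $\mathbb F_q^s$ with $\mathcal X^{(S)}$ by $u\mapsto uV^{(S)}$. Let $r_i$ correspond to $R_i$, and $W_i$ to $\mathcal X^{(i)}\cap\mathcal X^{(S)}$. Define
$$Y_i:=\{V^{(S)}z: V^{(i)}z=0\},\qquad A_i:=\{y\in Y_i: r_iy=1\},\qquad A:=\bigcup_i A_i .$$
We call the points of $A$ *confusable vectors*.

A row vector $u$ annihilates $Y_i$ exactly when $uV^{(S)}\in\mathcal X^{(i)}$. Hence $Y_i=W_i^\perp$ has dimension $k_i$. As $r_i\notin W_i$, the set $A_i$ is an affine subspace with $q^{k_i-1}$ points, none of them zero.

Let $P$ be the number of lines that meet $A$. There are at most $m'$ distinct spaces $Y_i$, so
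$$P\le m'\theta_k\qquad\text{and}\qquad P\le\sum_i q^{k_i-1}.\tag{1}$$

**Lemma III.1.** *The following are equivalent:*

*(a) $L$ serves user $i$;*

*(b) $Ly\ne0$ for all $y\in A_i$;*

*(c) $\langle L\rangle$ meets $r_i+W_i$, that is, $R_i\in\langle LV^{(S)}\rangle+\mathcal X^{(i)}$.*

*Proof.* By linearity, (a) says that $V^{(i)}D=0$ and $LV^{(S)}D=0$ imply $R_iD=0$. Read column by column, this says that $r_i$ vanishes on $Y_i\cap\ker L$. After rescaling, this is (b). Since $Y_i\cap\ker L=(W_i+\langle L\rangle)^\perp$, it is also (c). ∎

### B. The Optimal Length

The *min-rank* $\kappa$ of $\mathcal I$ is the least rank of an $m\times n$ matrix whose $i$th row lies in $R_i+(\mathcal X^{(i)}\cap\mathcal X^{(S)})$ for every $i$.

**Lemma III.2.** *For every $t$, the optimal length of a linear code is $\kappa$.*

*Proof.* By definition, $\kappa$ is the least dimension of a span $\langle u_1,\dots,u_m\rangle$ with $u_i\in r_i+W_i$. By Lemma III.1(c), the row space of any code contains such a span, and a basis of any such span forms a code. ∎

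### C. Upper Bounds on the Optimal Length

**Theorem III.3.** *If $L$ is a linear code of length $\kappa$, then every line of $\mathbb F_q^\kappa$ meets $LA$. In particular, $\theta_\kappa\le P$.*

*Proof.* Suppose a line $\ell$ misses $LA$, and take $Q\in\mathbb F_q^{(\kappa-1)\times\kappa}$ with kernel $\ell$. Then $QL$ vanishes at no point of $A$, so it is a code of length $\kappa-1$. This contradicts Lemma III.2. Thus each line of $\mathbb F_q^\kappa$ is the image of a line that meets $A$. ∎

**Corollary III.4.**

*(i) If $q\ge m'$, then $\kappa\le k\le\max_i(n-d_i)$.*

*(ii) For any $q$ and $N\ge1$, there is a linear code of length $N$ if*
$$\sum_{i=1}^m q^{\min(k_i-1,\,N)}<\theta_{N+1}.\tag{2}$$

*Proof.* (i) By (1), $\theta_\kappa\le q\theta_k<\theta_{k+1}$.

(ii) Suppose $\kappa>N$. Take an optimal code $L$ and a subspace $T$ of $\mathbb F_q^\kappa$ of dimension $N+1$. Each of the $\theta_{N+1}$ lines of $T$ contains a non-zero point of some $T\cap LA_i$. This set has at most $|A_i|=q^{k_i-1}$ points. It also has at most $q^N$ points, being an affine subspace of $T$ that omits $0$. This contradicts (2). So $\kappa\le N$, and an optimal code can be padded with zero rows. ∎

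Part (i) contains [1, Cor. III.13]. We next prove the two probability estimates. The first contains [1, Thm. III.12], which is the case $N=\max_i(n-d_i)$.

**Theorem III.5.** *Let $q>m'$ and $N\ge k$. A uniformly random $L\in\mathbb F_q^{N\times s}$ is a code with probability at least*
$$1-m'\,\frac{1-q^{-N}}{q-1}\ \ge\ \Big(1-\frac{m'}q\Big)^{N}\ \ge\ \Big(1-\frac{m'}q\Big)^{Ns}.$$

*Proof.* The matrix $L$ vanishes on a given line with probability $q^{-N}$, and at most $m'\theta_N$ lines meet $A$. The union bound gives the first expression. As a function of $m'$, this expression is affine and agrees with the convex function $(1-m'/q)^N$ at $m'=0$ and at $m'=q-1$. It is therefore at least as large between these values. ∎

The second estimate is [1, Thm. III.18].

**Theorem III.6.** *Let $1\le N\le s$, and put*
$$F_i:=\sum_{j=0}^{w_i}q^{(w_i+1-j)(N-j)}\left[{w_i\atop j}\right]_q\left[{s-w_i-1\atop N-j}\right]_q .$$
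*Exactly $F_i$ of the $N$-dimensional subspaces $\mathcal L$ of $\mathcal X^{(S)}$ have $R_i\notin\mathcal L+\mathcal X^{(i)}$. Hence a uniformly random such subspace serves all users with probability at least $1-\left[{s\atop N}\right]_q^{-1}\sum_iF_i$. In particular, a linear code of length $N$ exists if*
$$\sum_{i=1}^mF_i<\left[{s\atop N}\right]_q.\tag{3}$$

*Proof.* Use a basis of $\mathbb F_q^s$ whose $k_i$th vector is $r_i$ and whose last $w_i$ vectors span $W_i$. Then $r_i+W_i$ consists of the vectors with a leading $1$ in position $k_i$. So $\mathcal L$ fails user $i$ exactly when $k_i$ is not a pivot column of its reduced echelon matrix. If $j$ pivots lie in the last $w_i$ columns, that matrix is
$$\begin{pmatrix}E&c&C\\0&0&E'\end{pmatrix}.$$
Here $E$ and $E'$ are full-rank reduced echelon matrices of sizes $(N-j)\times(s-w_i-1)$ and $j\times w_i$, and $c$ is column $k_i$. The block $(c\;\;C)$ is zero above the pivots of $E'$ and has $(w_i+1-j)(N-j)$ free entries. This gives the $j$th term of $F_i$. The rest is the union bound. ∎

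This completes the proofs of the results of [1] named in the introduction. We now show that, for existence alone, the Gaussian sums can be discarded. The case $N=s$ needs no criterion, since the identity matrix is a code.

**Proposition III.7.** *For $1\le N<s$, condition (3) implies condition (2).*

*Proof.* Fix $i$ and choose a space $T$ of column vectors of dimension $N+1$. If $k_i\le N+1$, let $T$ contain $Y_i$. Otherwise let $T$ lie in $Y_i$ and meet $A_i$. In both cases exactly $q^{\min(k_i-1,N)}$ lines of $T$ meet $A_i$.

Let $\mathcal L$ be a uniformly random $N$-dimensional subspace of $\mathbb F_q^s$. By dimension, $\mathcal L^\perp\cap T\ne0$. Choose a line of $\mathcal L^\perp\cap T$ uniformly. The automorphisms preserving $T$ act transitively on its lines and preserve the distribution of $\mathcal L^\perp$, so the chosen line is uniform among the lines of $T$. If it meets $A_i$, user $i$ is not served. Therefore
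$$F_i\Big/\left[{s\atop N}\right]_q\ \ge\ q^{\min(k_i-1,N)}\big/\theta_{N+1}.$$
Now sum over $i$. ∎

**Example III.8.** If $N\ge3$ and every $k_i=N-1$, then (2) holds for all $m\le q^2+q+1$. For $q=4$, $n=s=10$ and $3\le N\le7$, this allows $21$ users, whereas (3) allows $16$ [1, Table III].

## IV. Error Correction in the ICCSI Problem

### A. A Criterion for Error Correction

Let $\operatorname{wt}$ denote either the Hamming weight of a matrix (its number of non-zero rows) or its rank. Fix a message set $\mathcal M\subseteq\mathbb F_q^{n\times t}$. We say that $L$ *corrects $\delta$ errors* if, for every $i$, the packet $R_iX$ is a function of $LV^{(S)}X+E$ and $V^{(i)}X$, where $X\in\mathcal M$ and $\operatorname{wt}(E)\le\delta$. Messages $X,X'$ are *confusable* if $V^{(i)}X=V^{(i)}X'$ and $R_iX\ne R_iX'$ for some $i$.

**Theorem IV.1** ([1, Thm. IV.2 and Lemma IV.4]). *For either weight, $L$ corrects $\delta$ errors if and only if*
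$$\operatorname{wt}\big(LV^{(S)}(X-X')\big)\ge2\delta+1$$
*for all confusable $X,X'\in\mathcal M$. For the Hamming weight and $\mathcal M=\mathbb F_q^{n\times t}$, this is equivalent to $\operatorname{wt}(Ly)\ge2\delta+1$ for all $y\in A$.*

*Proof.* Decoding fails exactly when some confusable pair has $LV^{(S)}(X-X')=E'-E$ with $E,E'$ of weight at most $\delta$. Either weight of a matrix is the least number of weight-one matrices summing to it. So the differences $E'-E$ are exactly the matrices of weight at most $2\delta$.

For the last assertion, let $X,X'$ be confusable. Some column of $V^{(S)}(X-X')$ is a non-zero multiple of a point $y\in A$, so $\operatorname{wt}(LV^{(S)}(X-X'))\ge\operatorname{wt}(Ly)$. Conversely, let $y=V^{(S)}z\in A_i$ with $V^{(i)}z=0$. The confusable pair $(z,0,\dots,0)$ and $0$ gives equality. ∎

### B. Bounds on the Optimal Length for Hamming Errors

In this subsection the weight is the Hamming weight and $\mathcal M=\mathbb F_q^{n\times t}$. We use the following notation.

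- $\mathcal N$ is the optimal length of a linear code for $\mathcal I$ correcting $\delta$ errors.
- $N(a,d)$ is the least length of an $a$-dimensional linear code over $\mathbb F_q$ of minimum distance at least $d$.
- $\alpha$ is the largest dimension of a subspace $U$ of $\mathbb F_q^n$ in which each $z\ne0$ satisfies $V^{(i)}z=0$ and $R_iz\ne0$ for some $i$.
- $V_q(N,\rho)$ is the size of a Hamming ball of radius $\rho$ in $\mathbb F_q^N$.

**Proposition IV.2** ([1], [4]). *We have $N(\alpha,2\delta+1)\le\mathcal N\le N(\kappa,2\delta+1)$ and $\mathcal N\ge\kappa+2\delta$.*

*Proof.* If $L$ corrects $\delta$ errors, then $LV^{(S)}$ maps any such $U$ injectively onto a code of distance at least $2\delta+1$. This gives the first bound. For the second, compose an optimal error-free code with an encoder of dimension $\kappa$ and distance at least $2\delta+1$. For the third, delete $2\delta$ rows of $L$. The remaining matrix vanishes at no point of $A$. ∎

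**Theorem IV.3.** *A uniformly random $L\in\mathbb F_q^{N\times s}$ corrects $\delta$ errors with probability at least*
$$1-P\,\frac{V_q(N,2\delta)}{q^N}\ \ge\ 1-\sum_{i=1}^m q^{n-d_i-1}\,\frac{V_q(N,2\delta)}{q^N}.$$

*Proof.* For $y\ne0$ the vector $Ly$ is uniform in $\mathbb F_q^N$, and its weight depends only on the line through $y$. Take the union bound over the $P$ lines meeting $A$, and apply (1). ∎

This is [1, Thm. IV.12] with a factor $q-1$ removed from the failure term, as in the uncoded case [4, Thm. 6.1]. Theorem III.3 shows that the resulting existence condition never improves on the upper bound of Proposition IV.2.

**Corollary IV.4.** *If $P\,V_q(N,2\delta)<q^N$, then $N(\kappa,2\delta+1)\le N$.*

*Proof.* Following Gilbert [13], take a subspace $C$ of $\mathbb F_q^N$ that is maximal subject to having no non-zero word of weight at most $2\delta$. By maximality, the balls of radius $2\delta$ about its words cover $\mathbb F_q^N$. Hence
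$$|C|\ge q^N/V_q(N,2\delta)>P\ge\theta_\kappa\ge q^{\kappa-1},$$
and so $\dim C\ge\kappa$. ∎

**Remark IV.5.** The rank-metric random-coding bound [1, Thm. IV.19] fails as stated, already for $\delta=0$. In that case it asserts that a code of length $N$ exists whenever $\sum_i q^{(n-d_i-1)t}(q^t-1)<q^{Nt}$.

Take $q=2$, $n=s=t=3$ and $V^{(S)}=I$. For each non-zero $z\in\mathbb F_2^3$, take one user whose side-information space is the annihilator of $z$ and whose request satisfies $R_iz=1$. Then $A=\mathbb F_2^3\setminus\{0\}$, so $\kappa=3$. For $N=2$, however, the condition reads $49<64$. The argument in [1] treats $LV^{(S)}Z$ as uniformly distributed, which requires $V^{(S)}Z$ to have rank $t$.

## V. Conclusions

A linear ICCSI code is a matrix whose kernel avoids a union of affine subspaces, and an optimal code maps that union onto a set meeting every line. The two existence bounds of [1] for the noiseless problem follow from this fact and can be sharpened by it. The accompanying probability estimates need only the union bound, convexity and row echelon form.
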